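\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Had}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sg}{\mathrm{S}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
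\DeclareMathOperator{\tr}{tr}

\title{Quantum Circuit Simulation on Rank Decompositions\\ at the Cost of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of simulating a quantum circuit classically can be bounded by the binary ranks of cuts in its variable graph.
For circuits of Hadamard, $\CZ$ and diagonal single-qubit gates, Cheng et al.\ compute an amplitude from a linear ordering of width $w$ with $2^w$ operations, up to polynomial factors.
Later algorithms accept general rank decompositions, which can be much narrower, but need $4^w$ operations.
We show that, given a rank decomposition of width $w$, about $2^{(\omega/2+\varepsilon)w}$ arithmetic operations suffice for every fixed $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication.
This lowers the exponent from $2w$ to $1.186w$, and to $1.5w$ with schoolbook multiplication.
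For the more general sums in which weights act on blocks of up to $w$ variables, we prove that $\omega/2$ is the optimal exponent for arithmetic circuits.
The upper bound extends to exact sampling.
It also extends to randomized relative-error estimation of marginal probabilities, without doubling the width, when the decomposition includes the unmeasured outputs.
Finally, amplitudes of Clifford circuits with $t$ phase gates of arbitrary angles can be computed with about $2^{(\omega/6+\varepsilon)t}$ operations, with no decomposition supplied.
\end{abstract}

\section*{Introduction}

Classical simulators are used to check quantum devices and to decide which quantum computations could offer an advantage.
Each known method exploits some structure of the circuit.
Clifford circuits~\cite{Got98} and matchgate circuits~\cite{Val02} have algebraic descriptions of polynomial size.
Stabilizer decompositions handle circuits with few non-Clifford gates~\cite{BG16,BBC+19}, and tensor-network contraction handles circuits of small treewidth~\cite{MS08}.

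Cheng, Wang, Deng, Chen and Ji~\cite{CWD+25} showed that small treewidth is more than a structural method needs.
They analyzed FeynmanDD~\cite{WCYJ25}, which writes an amplitude as a sum-of-powers (SOP) over Boolean path variables and evaluates it on a decision diagram.
If the graph of interactions between the $n$ variables has a linear ordering whose cuts have binary rank at most $w$, their algorithm takes $O(n^2 2^w)$ operations.
The least such $w$ is the \emph{linear rank-width}, and it can be constant on dense graphs.

A natural next step is to replace the ordering by a tree.
The resulting parameter, \emph{rank-width}~\cite{OS06}, is never larger, and it stays bounded on some families of unbounded linear rank-width.
Kuyanov and Kissinger~\cite{KK26}, de Colnet et al.~\cite{dCGH+26} and Geerts et al.~\cite{GHL+26} gave algorithms for this parameter.
All three have cost $4^w\poly(n)$.
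They keep tables with $2^w$ entries, and where two branches of the tree meet, they go through all pairs of indices of two tables.
The guarantee for a tree therefore beats the guarantee for an ordering only if the tree is less than half as wide.
This leads to the question:
\textit{How much does it really cost to join two branches of a rank decomposition?}

In this work, we show that a join costs what matrix multiplication costs.
The coefficients of a join form a stabilizer state shared by three parties.
By a theorem of Bravyi, Fattal and Gottesman~\cite{BFG06}, local Clifford operations turn such a state into Bell pairs and GHZ states.
In the new bases, the join is a batch of matrix products, and the changes of basis take time nearly linear in the table size.
This gives an algorithm with exponent $\omega/2$ in place of $2$, where $\omega<2.371339$ is the matrix multiplication exponent~\cite{ADV+25}.
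On linear orderings, the same algorithm retains the exponent $1$ of Cheng et al.
A converse reduction shows that $\omega/2$ is exactly the right exponent for SOPs with block weights.

We then turn to other simulation tasks.
The usual way to obtain a marginal probability is to glue the circuit to its conjugate, which can double the width.
For estimates with relative error, we avoid this by adding a random quadratic form whose cut-ranks along the tree are only logarithmic.
We also obtain bounds in terms of the number of non-Clifford gates, and we exhibit circuits on which the earlier width-based algorithms are exponentially slower for every choice of decomposition.

\section*{Results}

\subsection*{Quantum circuit simulation with quadratic sums}

Let $\calD$ be the gate set consisting of $\Had$, $\CZ$ and all diagonal single-qubit unitaries.
It contains the universal set $\calT=\{\Had,\T,\CZ\}$.
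We write $|C|$ for the number of qubits plus the number of gates of a circuit $C$.
For a graph $G=(V,E)$ with unary weights $\lambda_v:\FF_2\to\CC$, define the quadratic SOP
\begin{equation}\label{eq:sop}
  Z(G,\lambda)=\sum_{x\in\FF_2^V}(-1)^{q(x)}\prod_{v\in V}\lambda_v(x_v),
  \qquad q(x)=\sum_{\{u,v\}\in E}x_ux_v .
\end{equation}
Every amplitude $\bra{y}C\ket{0}$ of a circuit over $\calD$ is a known scalar times $Z(G_C,\lambda)$.
Here $G_C$ is the \emph{variable graph} of $C$, which does not depend on $y$ or on the diagonal single-qubit gates (see Methods).

The cut-rank of $X\subseteq V$ is $\rho_G(X)=\rank_{\FF_2}A[X,V\setminus X]$, where $A$ is the adjacency matrix.
A \emph{rank decomposition} is a rooted binary tree whose leaves are the vertices of $G$.
We identify each node with the set of leaves below it.
The width of the decomposition is the largest cut-rank of a node.

Throughout the paper, $\tau$ is any fixed constant with
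\[
  \omega<\tau\leq 3 .
\]
Implied constants may depend on $\tau$.
Schoolbook multiplication realizes $\tau=3$, and Ref.~\citenum{ADV+25} allows $\tau=2.3714$.
The bound $\omega\leq 9/4$ from a recent preprint~\cite{Ope26} allows every $\tau>9/4$.
None of our proofs depends on a particular bound on $\omega$.

\subsection*{Rank-width bounds from matrix multiplication}

Our main result is the following.

\begin{theorem}\label{thm:main}
Given a graph $G$ on $n\geq2$ vertices, complex unary weights $\lambda$, and a rank decomposition of width $w$, the sum $Z(G,\lambda)$ can be computed with
\[
  O\bigl(n\,2^{\tau w/2}\bigr)
\]
arithmetic operations after $\poly(n)$-time preprocessing.
The algorithm stores $O(2^w\log n)$ complex numbers besides its input.

Hence, given a circuit $C$ over $\calD$ and a rank decomposition of $G_C$ of width $w$, any amplitude can be computed with $2^{\tau w/2}\poly(|C|)$ operations.
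For circuits over $\calT$, this bound holds for the number of bit operations needed to obtain the exact amplitude.
\end{theorem}

The three choices of $\tau$ above give the exponential factors $2^{1.5w}$, $2^{1.186w}$ and $2^{(1.125+\varepsilon)w}$, compared with $2^{2w}$ in Refs.~\citenum{KK26,dCGH+26,GHL+26}.
As in those works and in Ref.~\citenum{CWD+25}, the decomposition is part of the input.
An optimal one can be found by a fixed-parameter algorithm~\cite{JKO21}, at a separate cost.

The proof is in Supplementary Section~\ref{si:main}, and we outline it here.
We use the tables of the known dynamic program~\cite{KK26,dCGH+26}.
A node of cut-rank $r$ carries a table of partial sums indexed by $\FF_2^r$.
Suppose that two nodes of cut-ranks $r_1,r_2$ have a parent of cut-rank $r_3$.
Their tables satisfy
\begin{equation}\label{eq:join}
  F_3(s)=\sum_{\substack{u\in\FF_2^{r_1},\ v\in\FF_2^{r_2}\\ L_1u+L_2v=s}}
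  (-1)^{u^TMv}F_1(u)F_2(v),\qquad s\in\FF_2^{r_3},
\end{equation}
where the binary matrices $L_1,L_2,M$ are determined by the graph.
We call this bilinear operation a \emph{join}.
The new step is a faster way to carry it out.

\begin{lemma}\label{lem:join}
Let $r_{\max}$ and $r_{\min}$ be the largest and smallest of $r_1,r_2,r_3$.
For any binary matrices $L_1,L_2,M$, after preprocessing in time polynomial in $r_{\max}$, the join~\eqref{eq:join} can be computed with
\begin{equation}\label{eq:join-cost}
  O\Bigl(2^{\,r_{\max}+(\tau-2)r_{\min}/2}+r_{\max}^2\,2^{r_{\max}}\Bigr)
\end{equation}
arithmetic operations and storage for $O(2^{r_{\max}})$ numbers.
\end{lemma}

The coefficient tensor of the join is proportional to
\begin{equation}\label{eq:join-state}
  \ket{J}=2^{-(r_1+r_2)/2}\sum_{u,v}(-1)^{u^TMv}\ket{u}\ket{v}\ket{L_1u+L_2v}.
\end{equation}
This is a stabilizer state on three registers.
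Up to local Clifford operations and unentangled qubits, it consists of $g$ GHZ states and of $a$, $b$ and $c$ Bell pairs between the three pairs of registers~\cite{BFG06}.
Read as a bilinear map, the Bell pairs multiply a $2^a\times2^b$ matrix by a $2^b\times2^c$ matrix, and the GHZ states repeat this for $2^g$ independent inputs.
Each register holds two of the three groups of Bell pairs.
The cost is therefore at most that of one product of $2^{w/2}\times2^{w/2}$ matrices, as measured by the bound $O(N^\tau)$.

The local bound~\eqref{eq:join-cost} also covers linear orderings.
There, one child of every join is a single vertex, so $r_{\min}\leq1$ and the total cost is $O(n(w+1)^22^w)$.
Thus one algorithm gives both the new rank-width bound and, up to polynomial factors, the linear rank-width bound of Cheng et al.

Their treatment of arbitrary single-qubit gates carries over to trees as well.
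For a circuit of such gates and $\CZ$, a decomposition of width $w$ yields a quadratic SOP with a decomposition of width at most $3w$ (Supplementary Section~\ref{si:single}).
Theorem~\ref{thm:main} then computes an amplitude with $2^{3\tau w/2}\poly(|C|)$ operations.

\subsection*{The optimal exponent for block weights}

Cheng and Pan~\cite{CP26} use a more general sum for maximum-likelihood decoding.
The vertex set is partitioned into blocks, and the product in Eq.~\eqref{eq:sop} is replaced by $\prod_B\lambda_B(x_B)$, with an arbitrary table $\lambda_B:\FF_2^B\to\CC$ for each block $B$.
The leaves of a decomposition are now the blocks.
For these \emph{block-weighted} sums, we can determine the exponent exactly.

\begin{theorem}\label{thm:optimal}
Consider block-weighted quadratic SOPs on $n$ vertices that have blocks of size at most $w$ and a decomposition of width at most $w$.
Let $\gamma^*$ be the infimum of all $\gamma$ for which every such sum, as a polynomial in its weights, has an arithmetic circuit over $\CC$ of size $2^{\gamma w}\poly(n)$.
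Then $\gamma^*=\omega/2$.
\end{theorem}

The proof is in Supplementary Section~\ref{si:optimal}.
The lower bound is a short reduction: three blocks connected by matchings encode the trace of a product of three arbitrary matrices.
It follows that no join routine for arbitrary tables has an exponent below $\omega/2$, and that the exponent of general joins is $1$ if and only if $\omega=2$.
The theorem is not a lower bound for unary weights, where an algorithm could exploit the way the tables were produced.

\subsection*{Extension to sampling and marginal probabilities}

A decomposition of $G_C$ is enough to sample from the whole output distribution.

\begin{theorem}\label{thm:sampling}
Given a circuit $C$ over $\calD$ and a rank decomposition of $G_C$ of width $w$, one can sample exactly from $|\bra{y}C\ket{0}|^2$ with $2^{\tau w/2}\poly(|C|)$ operations and at most $|C|$ coin flips of computed bias.
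\end{theorem}

This follows from the gate-by-gate sampler of Bravyi, Gosset and Liu~\cite{BGL22}, since the variable graph of every initial part of $C$ is an induced subgraph of $G_C$ (Supplementary Section~\ref{si:sampling}).

Sampling does not give good relative estimates of small probabilities.
Let $\calM$ be a set of measured qubits, and let $G_{C,\calM}$ be the variable graph in which the output variables of the other qubits are kept as vertices.
A marginal probability on $\calM$ is proportional to $\sum_y|\psi(y)|^2$, where $y$ assigns these output variables and $\psi(y)$ is the sum over the remaining ones.
Expanding the square gives a quadratic SOP on two copies of the graph.
A decomposition of width $w$ then gives width up to $2w$, for which the earlier rank-width bound is $16^w$.
The next theorem needs only one copy.

\begin{theorem}\label{thm:marginal}
Let $C$ be a circuit over $\calD$, and suppose that a rank decomposition of $G_{C,\calM}$ of width $w$ is given.
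Let $p$ be the probability of a specified outcome on $\calM$, and let $0<\delta,\eta<1$.
A randomized algorithm outputs $\hat p$ such that $|\hat p-p|\leq\delta p$ with probability at least $1-\eta$, using
\[
  2^{\tau w/2}\poly(|C|)\,\delta^{-2}\log(2/\eta)
\]
operations.
\end{theorem}

The proof is in Supplementary Section~\ref{si:marginal}.
Following Refs.~\citenum{BG16,BBC+19}, we estimate the norm of $\psi$ from its overlaps with random stabilizer states.
The states used in those works have large cut-ranks, so we need a different distribution.
List the $m$ output variables in the left-to-right order of the leaves, and take the random quadratic form
\begin{equation}\label{eq:sketch}
  \chi(y)=\sum_{i<j}(\alpha_i\cdot\beta_j)\,y_iy_j,
  \qquad \alpha_i,\beta_i\in\FF_2^k,\quad k=\lceil\log_2m\rceil .
\end{equation}
Adding $\chi$ to $q$ increases the width by at most $2k$, which costs a polynomial factor.
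We show that, together with random unary phases, it gives an unbiased estimator of constant relative variance.

\subsection*{Circuits with few non-Clifford gates}

Vertices with Clifford weights can be summed out in polynomial time, and every graph on $t$ vertices has an explicit decomposition of width at most $\lceil t/3\rceil$.
Both facts are known~\cite{KK26,CL26}.
With joins of cost $4^w$, this decomposition is worse than an ordering of width $t/2$.
Lemma~\ref{lem:join} reverses the comparison.

\begin{theorem}\label{thm:count}
Let $C$ consist of the Clifford gates $\Had$, $\Sg$, $\CZ$ and $t$ further diagonal single-qubit gates, whose angles are arbitrary and may all differ.
Then any amplitude of $C$ can be computed with $2^{\tau t/6}\poly(|C|)$ operations.
Theorems~\ref{thm:sampling} and~\ref{thm:marginal} hold for $C$ with $2^{\tau t/6}$ in place of $2^{\tau w/2}$.
No decomposition has to be supplied.
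\end{theorem}

The proof is in Supplementary Section~\ref{si:count}.
The exponent is less than $0.3953$ with the bound of Ref.~\citenum{ADV+25}, and it is $0.375+\varepsilon$ with that of Ref.~\citenum{Ope26}.
For arbitrary angles, Kuyanov and Kissinger~\cite{KK26} obtain the exponent $1/2$.
Stabilizer decompositions give $0.3963$ for $\T$ gates~\cite{QPG21}, and a recent preprint states a bound of $0.39$ for repeated uses of one phase gate~\cite{Rec26}.
Our exponent is below this last figure only if Ref.~\citenum{Ope26} is used.

\subsection*{Provable advantage over earlier width-based algorithms}

The earlier algorithms cannot make up the difference by choosing another ordering or tree.
At a join, the algorithm of de Colnet et al.~\cite{dCGH+26} goes through $2^{r_1+r_2}$ pairs of indices.
Kuyanov and Kissinger~\cite{KK26} reduce the exponent to $\min_{i\neq j}(r_i+r_j)$.
Consider the Instantaneous Quantum Polynomial (IQP) circuit
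\[
  C=\Had^{\otimes n}\,\T^{\otimes n}\prod_{\{u,v\}\in E(G)}\CZ_{uv}\;\Had^{\otimes n},
\]
whose variable graph is $G$.

\begin{theorem}\label{thm:separation}
Let $G$ be a uniformly random graph on $n\geq2$ vertices.
With probability at least $1-2^{2-3n}$, the FeynmanDD for $\bra{0}C\ket{0}$ has at least $2^{\lfloor n/2\rfloor-2\sqrt n}$ nodes under every variable ordering, and every rank decomposition of $G$ has a join with $\min_{i\neq j}(r_i+r_j)\geq n/2-4\sqrt n$.
For every $G$, the algorithm of Theorem~\ref{thm:main} computes this amplitude with $2^{\tau n/6}\poly(n)$ operations on an explicit decomposition.
\end{theorem}

The gap is exponential whenever $\tau<3$.
The proof, in Supplementary Section~\ref{si:separation}, shows that all cuts of a random graph have nearly full rank.

\section*{Discussion}

We have reduced the exponent of rank-width simulation from $2$ to $\omega/2+\varepsilon$, with storage close to the size of one table.
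The reduction uses only Clifford changes of basis and batched matrix products.
The best bounds on $\omega$ come from algorithms that are not practical, but the $2^{3w/2}$ version needs only standard linear algebra.
Our results are asymptotic, and we have not run numerical experiments.

Rank-width entered quantum simulation through the work of Van den Nest et al.~\cite{VDVB07}, who represent graph states by tree tensor networks of bond dimension $2^w$.
Their running time is polynomial in $2^w$.
It is quoted as $\widetilde O(2^w)$ in Ref.~\citenum{CL26}, but a single tensor of such a network can have $2^{3w}$ entries.
The closest predecessors of Theorem~\ref{thm:main} are Refs.~\citenum{KK26,dCGH+26}, whose tables and recurrence we keep.
Fast matrix multiplication was applied to branch decompositions by Dorn~\cite{Dor06}, and Hiraishi et al.~\cite{HIIL18} evaluate Ising partition functions with exponent $\omega/2$ in the branch-width.
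In that setting, the indices of the matrices are sets of separator vertices and can be read off the graph.
A rank decomposition offers no such indices, and the normal form of Ref.~\citenum{BFG06} is what supplies them.
The estimator in Theorem~\ref{thm:marginal} can be seen as a stabilizer version of tensor-train random projections~\cite{RR20}.

Several other methods are measured by different parameters.
Codsi and Laakkonen~\cite{CL26} use only linear memory, at a running time of $t^{O(w)}$.
Geerts et al.~\cite{GHL+26} introduce a width that also exploits symmetry and can be bounded when rank-width is not.
The recent subexponential contraction algorithms~\cite{MLY+26,GCRP26} take time $2^{O(s/\sqrt{\log s})}$ on networks with $s$ wires.
That bound grows superpolynomially with the circuit size, whereas ours is polynomial in the size for fixed $w$ or $t$.

Three problems remain open.
First, can unary weights be exploited to reach the exponent $1$ in the rank-width without proving $\omega=2$?
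Second, can marginal probabilities be computed exactly within the bound of Theorem~\ref{thm:marginal}?
Third, which heuristics find decompositions that are good for the cost~\eqref{eq:join-cost}?
This cost penalizes branching much less than the earlier ones do.

\section*{Methods}

\subsection*{Sum-of-powers representations and circuit graphs}

We recall the path sum of Refs.~\citenum{WCYJ25,CWD+25}.
Let $C$ be a circuit over $\calD$ with $h$ Hadamard gates.
The Hadamards divide each wire into segments, and each segment gets one Boolean variable.
A Hadamard between segments with values $x,x'$ contributes $2^{-1/2}(-1)^{xx'}$.
A $\CZ$ gate on such segments contributes $(-1)^{xx'}$.
A diagonal single-qubit gate contributes its diagonal entry at the value of its segment.

The input and output strings fix the first and last segment of each wire.
The other segments, each lying between two Hadamards, are the vertices of $G_C$.
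Two vertices are adjacent if they share an odd number of sign factors.
A factor with one free variable is absorbed into that variable's weight, and a factor with none is a scalar.
Therefore
\begin{equation}\label{eq:amplitude}
  \bra{y}C\ket{0}=\theta\,2^{-h/2}Z(G_C,\lambda).
\end{equation}
Here $\theta=0$ if $y$ is $1$ on a wire without Hadamards, and $|\theta|=1$ otherwise.
All of these data are obtained with $\poly(|C|)$ operations.

To define $G_{C,\calM}$, also leave free the last segment of each wire outside $\calM$ that contains a Hadamard.
Let $Y$ be the set of these additional vertices.
For a fixed outcome on $\calM$, let $\psi(y)$ be the part of the sum~\eqref{eq:sop} for $G_{C,\calM}$ in which $Y$ has the assignment $y$.
If the outcome is $1$ on a wire without Hadamards, its probability is zero.
Otherwise its probability is
\begin{equation}\label{eq:marginal}
  p=2^{-h}\sum_{y\in\FF_2^Y}|\psi(y)|^2 .
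\end{equation}

\subsection*{Graph parameters}

The rank-width of $G$ is the least width of a rank decomposition.
Our rooted definition is equivalent to the unrooted one of Ref.~\citenum{OS06}, since placing a root on an edge does not change the nontrivial cuts.
Linear rank-width is obtained by requiring every internal node to have a leaf as a child.
Sums with fewer than two variables are evaluated directly.

We use two standard constructions.
A decomposition restricts to any induced subgraph by deleting leaves and suppressing nodes with one child.
The new cut matrices are submatrices of the old ones, so the width does not increase.
Next, split a set of $t\geq3$ vertices into nonempty parts $Y_1,Y_2,Y_3$ of size at most $\lceil t/3\rceil$.
Take any tree on each part, join $Y_1$ with $Y_2$, and join the result with $Y_3$.
Every node or its complement has at most $\lceil t/3\rceil$ vertices, so this \emph{three-part decomposition} has width at most $\lceil t/3\rceil$.

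\subsection*{Matrix multiplication and the cost model}

An arithmetic operation is a field operation on complex numbers.
For probabilities we also allow conjugation and comparison of real numbers.
Computing indices takes polynomially many bit operations per arithmetic operation.

The exponent $\omega$ is the infimum of all $\sigma$ such that $N\times N$ matrices can be multiplied by arithmetic circuits of size $O(N^\sigma)$.
It is the same over $\QQ$ and over $\CC$.
For each $\tau>\omega$, recursion on one fixed bilinear algorithm with rational coefficients multiplies $N\times N$ matrices in $O(N^\tau)$ operations~\cite[Chapter~15]{BCS97}.
The recursion has depth $O(\log N)$, and a depth-first evaluation stores $O(N^2)$ numbers.

\subsection*{Stabilizer states}

Pauli operators on $r$ qubits, taken up to phase, form the space $\FF_2^{2r}$.
Its symplectic form $\langle\cdot,\cdot\rangle$ equals $1$ exactly on anticommuting pairs.
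The stabilizer group of a stabilizer state corresponds to a subspace $\calL$ with $\calL=\calL^\perp$.
We use the following standard facts, all of which have polynomial-time constructions.
\begin{enumerate}
\item[(F1)] A Clifford unitary can map any nonzero vector to the Pauli operator $\mathrm Z$ on one qubit.
It can map any pair $e,f$ with $\langle e,f\rangle=1$ to $\mathrm X,\mathrm Z$ on one qubit.
Up to a phase, every Clifford unitary on $r$ qubits is a product of $O(r^2)$ gates $\Had$, $\Sg$ and $\CNOT$~\cite{AG04}.
\item[(F2)] Clifford gates and projections of qubits onto $\ket0$ map a stabilizer state to zero or to a multiple of a stabilizer state.
The result and any of its amplitudes can be computed exactly, including the phase~\cite{BBC+19}.
\item[(F3)] Every stabilizer state is proportional to $(\bigotimes_vU_v)\sum_y(-1)^{q^*(y)}\ket y$, where the $U_v$ are single-qubit Clifford unitaries and $q^*$ is the quadratic form of a graph~\cite{VDD04}.
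\end{enumerate}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Evaluation along a rank decomposition}\label{si:main}

\subsection{Tables and their recurrence}\label{si:tables}

This subsection rederives the recurrence of Refs.~\citenum{KK26,dCGH+26}, with block weights as in Ref.~\citenum{CP26}.
Unary weights are the case of singleton blocks.

Let $X$ be a node of cut-rank $r$.
By Gaussian elimination, choose a surjective linear map $\Sigma_X:\FF_2^X\to\FF_2^r$ with
\begin{equation}\label{eq:kernel}
  \ker\Sigma_X=\{x: x^TA[X,V\setminus X]=0\},
\end{equation}
and a linear right inverse $R_X$.
Write $q_X$ for the quadratic form of the subgraph induced by $X$.
The table at $X$ is
\begin{equation}\label{eq:table}
  F_X(s)=\sum_{x:\,\Sigma_Xx=s}(-1)^{q_X(x)}\prod_{B\subseteq X}\lambda_B(x_B),
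  \qquad s\in\FF_2^r .
\end{equation}
At a leaf $B$, it is computed directly with $O(2^{|B|})$ operations.
At the root, $r=0$ and the only entry is $Z(G,\lambda)$.

\begin{slemma}\label{lem:recurrence}
If $X$ has children $X_1,X_2$, then $F_1=F_{X_1}$, $F_2=F_{X_2}$ and $F_3=F_X$ satisfy Eq.~\eqref{eq:join} with
\[
  M=R_{X_1}^TA[X_1,X_2]R_{X_2},\qquad
  L_1u=\Sigma_X(R_{X_1}u,0),\qquad
  L_2v=\Sigma_X(0,R_{X_2}v).
\]
\end{slemma}

\begin{proof}
Let $\Sigma_{X_1}x_1=u$ and $\Sigma_{X_2}x_2=v$.
The vector $d=x_1+R_{X_1}u$ lies in $\ker\Sigma_{X_1}$.
By Eq.~\eqref{eq:kernel}, $d^TA[X_1,X_2]=0$ and $d^TA[X_1,V\setminus X]=0$.
The second identity gives $\Sigma_X(d,0)=0$.
The same reasoning applies to $x_2+R_{X_2}v$.
Hence
\[
  x_1^TA[X_1,X_2]x_2=u^TMv,\qquad \Sigma_X(x_1,x_2)=L_1u+L_2v .
\]
Substitute $q_X(x_1,x_2)=q_{X_1}(x_1)+q_{X_2}(x_2)+x_1^TA[X_1,X_2]x_2$ into Eq.~\eqref{eq:table} and group the terms by $(u,v)$.
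\end{proof}

\subsection{The tripartite normal form}

The next lemma is due to Bravyi, Fattal and Gottesman~\cite{BFG06}.
We include a proof because we need the local operations to be computable in polynomial time.

\begin{slemma}\label{lem:normal}
Let a stabilizer state on three registers be given by its stabilizer generators.
In polynomial time, one can find a Clifford unitary on each register such that together they transform the state, up to a phase, into a tensor product of the following states:
single qubits $\ket0$, Bell pairs $(\ket{00}+\ket{11})/\sqrt2$ between two registers, and GHZ states $(\ket{000}+\ket{111})/\sqrt2$ with one qubit in each register.
\end{slemma}

\begin{proof}
Let register $i$ have $r_i$ qubits and Pauli space $W_i$.
Let $\calL\subseteq W_1\oplus W_2\oplus W_3$ be the stabilizer subspace, and put $\calL_{ij}=\calL\cap(W_i\oplus W_j)$.
We write $e_i$ for the component of a vector $e$ in $W_i$.

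We split off one factor at a time.
If the stabilizer contains $k$ independent elements supported on the same $k$ qubits, then they determine a pure state of those qubits.
The whole state is the product of that state and a stabilizer state on the remaining qubits.
The signs of the $k$ elements can be made positive by single-qubit Pauli operators.
Suppose that at least one qubit remains.

\emph{Case 1: some nonzero element of $\calL$ is supported on one register.}
By (F1), map it to $\mathrm Z$ on one qubit.
This splits off $\ket0$.

\emph{Case 2: for some $i\neq j$, there are $e,f\in\calL_{ij}$ with $\langle e_i,f_i\rangle=1$.}
Since $\langle e,f\rangle=0$, we also have $\langle e_j,f_j\rangle=1$.
Apply (F1) in both registers to map $e,f$ to $\mathrm{XX},\mathrm{ZZ}$.
This splits off a Bell pair.

\emph{Case 3: neither of the above applies.}
Let $\{i,j,k\}=\{1,2,3\}$.
A vector of $W_k$ orthogonal to the projection of $\calL$ onto $W_k$ belongs to $\calL^\perp=\calL$.
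It is zero because Case~1 fails.
Thus the projection $\calL\to W_k$ is onto, and its kernel has dimension
\[
  \dim\calL_{ij}=(r_1+r_2+r_3)-2r_k=r_i+r_j-r_k .
\]
The projection $\calL_{ij}\to W_i$ is injective because Case~1 fails.
The symplectic form vanishes on its image $I_{ij}$ because Case~2 fails.
Hence $r_i+r_j-r_k\leq r_i$.
This holds for every ordering of the indices, so $r_1=r_2=r_3=r\geq1$.
It follows that $\dim I_{ij}=r$ and $I_{ij}=I_{ij}^\perp$ within $W_i$.

For $e\in\calL_{12}$ and $f\in\calL_{13}$, we have $\langle e_1,f_1\rangle=\langle e,f\rangle=0$.
Therefore $I_{13}\subseteq I_{12}^\perp=I_{12}$, and we can choose such $e,f$ with $e_1=f_1\neq0$.
By surjectivity, there is $d\in\calL$ with $\langle d_1,e_1\rangle=1$.
The identities $\langle d,e\rangle=\langle d,f\rangle=0$ give $\langle d_2,e_2\rangle=\langle d_3,f_3\rangle=1$.
Apply (F1) to the pairs $(d_1,e_1)$, $(d_2,e_2)$ and $(d_3,f_3)$.
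This maps $d,e,f$ to $\mathrm{XXX},\mathrm{ZZI},\mathrm{ZIZ}$ and splits off a GHZ state.

Each step removes at least one qubit and needs only linear algebra over $\FF_2$.
In particular, Case~2 can be tested on pairs of basis vectors.
\end{proof}

\subsection{Proof of the join bound}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
The state $\ket J$ in Eq.~\eqref{eq:join-state} is prepared by Hadamards on the first two registers, $\CZ$ gates specified by $M$, and $\CNOT$ gates specified by $L_1,L_2$.
Its stabilizer generators can therefore be computed in polynomial time.
With tables regarded as column vectors, Eq.~\eqref{eq:join} reads
\begin{equation}\label{eq:contract}
  F_3=2^{(r_1+r_2)/2}\,(F_1^T\otimes F_2^T\otimes I)\ket J .
\end{equation}
By Lemma~\ref{lem:normal} and (F1), we can find circuits $U_1,U_2,U_3$ over $\{\Had,\Sg,\CNOT\}$, each with $O(r_{\max}^2)$ gates, such that
\begin{equation}\label{eq:normal}
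  \ket J\ \propto\ (U_1\otimes U_2\otimes U_3)
  \sum_{z,i,j,k}\ket{z,i,j,0}\,\ket{z,j,k,0}\,\ket{z,i,k,0}.
\end{equation}
Here $z\in\FF_2^g$, $i\in\FF_2^a$, $j\in\FF_2^b$ and $k\in\FF_2^c$, and each $0$ is a possibly empty string of zeros.
Counting the qubits in each register gives
\begin{equation}\label{eq:counts}
  g+a+b\leq r_1,\qquad g+b+c\leq r_2,\qquad g+a+c\leq r_3 .
\end{equation}

Substituting Eq.~\eqref{eq:normal} into Eq.~\eqref{eq:contract} shows that the following steps compute $F_3$, for a nonzero constant $\kappa$ that does not depend on $F_1,F_2$.
\begin{enumerate}
\item Compute $P_1=U_1^TF_1$ and $P_2=U_2^TF_2$.
\item Compute $P_3(z,i,k,0)=\sum_jP_1(z,i,j,0)\,P_2(z,j,k,0)$, and set all other entries of $P_3$ to zero.
\item Return $\kappa\,U_3P_3$.
\end{enumerate}
To find $\kappa$, first run these steps without the factor $\kappa$ on the two tables that equal $1$ at index $0$ and vanish elsewhere.
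For these inputs, Eq.~\eqref{eq:join} gives $F_3(0)=1$.
The computed entry at index $0$ is therefore $\kappa^{-1}$.

Applying a one- or two-qubit gate, or its transpose, to a vector of length $2^r$ takes $O(2^r)$ operations.
Steps~1 and~3 thus take $O((r_{\max}^2+1)2^{r_{\max}})$ operations.

For each $z$, Step~2 multiplies a $2^a\times2^b$ matrix by a $2^b\times2^c$ matrix.
Let $\mu=\min(a,b,c)$, and cut the matrices into squares of side $2^\mu$.
There are $2^{g+a+b+c-3\mu}$ products of squares in total.
Each costs $O(2^{\tau\mu})$, including its addition to the output.
Step~2 therefore takes
\[
  O\bigl(2^{(g+a+b+c-\mu)+(\tau-2)\mu}\bigr)
\]
operations.
The number $g+a+b+c-\mu$ is one of the left-hand sides in Eq.~\eqref{eq:counts}, so it is at most $r_{\max}$.
Each left-hand side is at least $2\mu$, so $\mu\leq r_{\min}/2$.
This proves Eq.~\eqref{eq:join-cost}.
Performing the products one at a time needs storage $O(2^{r_{\max}}+2^{2\mu})=O(2^{r_{\max}})$.
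\end{proof}

\subsection{Correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In preprocessing, compute the matrices of Lemma~\ref{lem:recurrence} and the circuits $U_1,U_2,U_3$ for every internal node.
Then compute the tables from the leaves to the root by Lemma~\ref{lem:join}.
Lemma~\ref{lem:recurrence} and induction show that they satisfy Eq.~\eqref{eq:table}, so the root holds $Z(G,\lambda)$.

There are $n-1$ joins, each with $r_{\min}\leq r_{\max}\leq w$.
The first term of Eq.~\eqref{eq:join-cost} is at most $2^{\tau w/2}$.
The second is $O(2^{\tau w/2})$ because $\tau>2$.
This gives the operation count.

At each node, evaluate the child with more leaves first.
A finished table then has to be kept only while the recursion is inside its sibling, which has at most half as many leaves as their parent.
At most $\log_2n$ tables are waiting at any time, which gives the storage bound.
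The statement about amplitudes follows from Eq.~\eqref{eq:amplitude}.

For circuits over $\calT$, the weights are eighth roots of unity, and all computations take place in the fixed number field $\QQ(e^{\ii\pi/4})$.
By Eq.~\eqref{eq:table}, a table entry is a sum of at most $2^n$ eighth roots of unity, so it has $O(n)$ bits.
A join has $O(w^2+1)$ layers of linear combinations, each with boundedly many terms and with coefficients from a fixed finite set.
It also has one layer of pairwise products and the final multiplication by $\kappa$.
Using a common denominator in each layer, we see that every intermediate value, as well as $\kappa$, has $\poly(n)$ bits.
Each arithmetic operation thus costs $\poly(n)$ bit operations.
\end{proof}

\subsection{Arbitrary single-qubit gates}\label{si:single}

We adapt the argument of Cheng et al.~\cite{CWD+25} from orderings to trees.
For a circuit of arbitrary single-qubit gates and $\CZ$, their graph $G_C$ is obtained by dividing the wires at all non-diagonal gates.
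Let $E_1$ be the set of edges that join the input and output variables of such a gate.
They prove two facts in their Supplementary Section~3.
First, the amplitude is a known multiple of a quadratic SOP on the graph obtained by subdividing each edge of $E_1$ once.
Second, for every vertex set $X$, at most $2\rho_{G_C}(X)$ edges of $E_1$ have exactly one endpoint in $X$.

Take a decomposition of $G_C$ of width $w$.
We may assume $E_1\neq\emptyset$, so $w\geq1$.
For an edge of $E_1$ with input variable $u$, output variable $v$ and subdividing vertex $z$, replace the leaf $u$ by a node with children $u$ and $z$.
Each variable is the input of at most one such gate, so this is well defined.
At an old node $X$, the vertex $z$ lies on the same side of the cut as $u$.
If $uv$ does not cross the cut, its subdivision adds only a zero row or column to the cut matrix.
If $uv$ crosses, it is replaced by the crossing edge $zv$.
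This changes only the row or column of $v$, and so raises the rank by at most one.
The new cut-rank is at most $3\rho_{G_C}(X)\leq3w$.
The new leaves have cut-rank at most $1$.

\section{The optimal exponent for block weights}\label{si:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Supplementary Section~\ref{si:tables} already allows block weights, and each leaf table costs $O(2^w)$ operations.
The sequence of operations and the constants $\kappa$ do not depend on the weights.
The algorithm is therefore an arithmetic circuit of size $O(n2^{\tau w/2})$.
Letting $\tau$ decrease to $\omega$ gives $\gamma^*\leq\omega/2$.

For the converse, let $w=2k$ and $N=2^k$.
Take three blocks of $2k$ vertices, and write an assignment of block $i$ as $(y_i,y_i')\in\FF_2^k\times\FF_2^k$.
Let $G$ be the perfect matching with quadratic form
\[
  q=y_1'\cdot y_2+y_2'\cdot y_3+y_3'\cdot y_1 .
\]
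Then $n=6k$, and every decomposition on these blocks has width $2k$.
Regard the weights of block $i$ as an $N\times N$ matrix $\Lambda_i$, and let $\mathsf H(y,y')=(-1)^{y\cdot y'}$.
We have
\[
  Z(G,\lambda)=\tr(\Lambda_1\mathsf H\,\Lambda_2\mathsf H\,\Lambda_3\mathsf H).
\]

Suppose that this polynomial has arithmetic circuits of size $2^{\gamma w}\poly(n)=N^{2\gamma}\poly(k)$.
Since $\mathsf H$ is invertible, the polynomial depends on all $3N^2$ weights, so $\gamma\geq1$.
Given matrices $P_1,P_2,P_3$, the fast Walsh--Hadamard transform computes $\Lambda_i=P_i\mathsf H^{-1}$ with $O(kN^2)$ operations.
We obtain a circuit of size $N^{2\gamma}\poly(k)$ for $\tr(P_1P_2P_3)$.
By the theorem of Baur and Strassen~\cite{BS83}, all first partial derivatives of a polynomial can be computed with a constant-factor increase in circuit size.
The derivatives with respect to the entries of $P_3$ are the entries of $P_1P_2$.
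Padding matrices to sizes that are powers of two gives $\omega\leq2\gamma$.
\end{proof}

\section{Sampling and marginal probabilities}

\subsection{Exact sampling}\label{si:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $C_j$ consist of the first $j$ gates of $C$, and put $p_j(y)=|\bra yC_j\ket0|^2$.
As in Ref.~\citenum{BGL22}, we maintain a string $y$ with distribution $p_j$, starting from $y=0$.
A diagonal gate leaves the distribution unchanged.
If gate $j$ is a Hadamard on qubit $i$, then $p_{j-1}$ and $p_j$ have the same marginal on the other qubits.
Keep those bits of $y$, compute $p_j$ at the two completions, and choose $y_i$ in proportion to these values.
Their sum is positive, since the retained bits occurred with positive probability.
The new string has distribution $p_j$.

The vertices of $G_{C_j}$ are the segments between two Hadamards of $C_j$.
They are also vertices of $G_C$, and every gate of $C$ that touches one of them belongs to $C_j$.
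Thus $G_{C_j}$ is an induced subgraph of $G_C$ and inherits a decomposition of width at most $w$.
Apply Theorem~\ref{thm:main} to each of the at most $2|C|$ amplitudes.
\end{proof}

\subsection{Norm estimation with small cut-ranks}\label{si:marginal}

Let $m\geq1$ and $k=\lceil\log_2m\rceil$.
For $1\leq i\leq m$, choose $\alpha_i,\beta_i\in\FF_2^k$ and $\zeta_i\in\{1,\ii,-1,-\ii\}$ uniformly and independently.
With $\chi$ as in Eq.~\eqref{eq:sketch}, define
\[
  \xi(y)=(-1)^{\chi(y)}\prod_{i=1}^m\zeta_i^{y_i},\qquad y\in\{0,1\}^m .
\]

\begin{slemma}\label{lem:moments}
For every $\psi:\FF_2^m\to\CC$, the random variable $\Xi=\sum_y\psi(y)\xi(y)$ satisfies
\[
  \EE|\Xi|^2=\|\psi\|_2^2,\qquad \EE|\Xi|^4\leq6\|\psi\|_2^4 .
\]
\end{slemma}

\begin{proof}
We have $\EE\zeta_i^d=0$ for $d\in\{\pm1,\pm2\}$.
Hence $\EE[\xi(y)\overline{\xi(z)}]=0$ for $y\neq z$, which proves the first identity.

For the fourth moment, consider the Hermitian matrix
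\[
  K\bigl((y,y'),(z,z')\bigr)=\EE\bigl[\xi(y)\xi(y')\overline{\xi(z)\xi(z')}\bigr].
\]
Expanding $|\Xi|^4$ gives $\EE|\Xi|^4\leq\|K\|\,\|\psi\otimes\psi\|_2^2=\|K\|\,\|\psi\|_2^4$.
The norm of a Hermitian matrix is at most its largest absolute row sum, so it suffices to bound each such sum by $6$.

Fix $(y,y')$, and let $D=\{i:y_i\neq y_i'\}$.
The average over the $\zeta_i$ vanishes unless $y_i+y_i'=z_i+z_i'$ as integers for all $i$.
This condition says that, over $\FF_2$,
\[
  z=y+1_J,\qquad z'=y+1_{D\setminus J}
\]
for some $J\subseteq D$, where $1_J$ is the indicator vector of $J$.
If $D$ is empty, the row sum is $1$.
Otherwise write $D=\{d_1<\dots<d_\ell\}$.
Since $y'=y+1_J+1_{D\setminus J}$ and $\chi$ is quadratic,
\[
  \chi(y)+\chi(y')+\chi(z)+\chi(z')=\sum_{i,j}N^J_{ij}\,(\alpha_i\cdot\beta_j).
\]
Here $N^J_{ij}=1$ if $i<j$, both indices are in $D$, and exactly one of them is in $J$.
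All other entries of $N^J$ are zero.

For independent uniform $u,v\in\FF_2^m$, we have $\EE(-1)^{u^TN^Jv}=\Pr[N^Jv=0]=2^{-\rank N^J}$.
The $k$ coordinates of the vectors $\alpha_i,\beta_i$ give $k$ independent copies of this experiment.
The entry of $K$ corresponding to $J$ is therefore $2^{-k\rank N^J}$.

Let $\partial J$ be the set of $s\in\{1,\dots,\ell-1\}$ such that exactly one of $d_s,d_{s+1}$ is in $J$.
Consider the submatrix of $N^J$ with rows $d_s$ and columns $d_{s'+1}$, for $s,s'\in\partial J$.
Its entries are $1$ when $s=s'$ and $0$ when $s>s'$.
Thus $\rank N^J\geq|\partial J|$.
The set $J$ is determined by $\partial J$ together with whether $d_1\in J$.
The row sum is consequently at most
\[
  \sum_{J\subseteq D}2^{-k|\partial J|}=2(1+2^{-k})^{\ell-1}\leq2(1+1/m)^m<6 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
By Eq.~\eqref{eq:marginal}, it suffices to estimate $\|\psi\|_2^2$.
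If $Y$ is empty, Theorem~\ref{thm:main} computes it exactly.
Otherwise, order the two children of each node arbitrarily, and number the $m$ vertices of $Y$ in the resulting left-to-right order of the leaves.

For each choice of the random data, $\Xi$ is a quadratic SOP on the vertex set of $G_{C,\calM}$.
Its quadratic form is $q+\chi$, and the weight of output variable $i$ is multiplied by $\zeta_i^{y_i}$.
We bound the width of the given tree for this new graph.
A node $X$ meets $Y$ in an interval $I$, possibly empty.
The cut matrix of $\chi$ at $X$ has at most two nonzero blocks.
Between $i\in I$ and $j$ to the right of $I$, its entries are $\alpha_i\cdot\beta_j$.
Between $i\in I$ and $j$ to the left of $I$, they are $\beta_i\cdot\alpha_j$.
Each block has rank at most $k$.
By subadditivity of rank, the new width is at most $w+2k$.

Since $2^k\leq2m$, Theorem~\ref{thm:main} computes $\Xi$ with $2^{\tau w/2}\poly(|C|)$ operations.
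By Lemma~\ref{lem:moments}, $|\Xi|^2$ has mean $\|\psi\|_2^2$ and variance at most $5\|\psi\|_2^4$.
If $\psi=0$, every sample is zero.
Otherwise, by Chebyshev's inequality, the average of $\lceil20\delta^{-2}\rceil$ independent samples has relative error at most $\delta$ with probability at least $3/4$.
The median of $O(\log(2/\eta))$ independent averages has this accuracy with probability at least $1-\eta$.
\end{proof}

\section{Circuits with few non-Clifford gates}\label{si:count}

Call a weight \emph{Clifford} if $\lambda_v(0)=1$ and $\lambda_v(1)$ is a power of $\ii$.

\begin{slemma}\label{lem:eliminate}
Suppose that a quadratic SOP on $n$ vertices has Clifford weights outside a given set $V^*$ of at most $t$ vertices.
Then it can be evaluated with $2^{\tau t/6}\poly(n)$ operations.
\end{slemma}

\begin{proof}
For $y\in\FF_2^{V^*}$, put
\[
  \phi(y)=\sum_{x\in\FF_2^{V\setminus V^*}}(-1)^{q(x,y)}\prod_{v\notin V^*}\lambda_v(x_v).
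\]
Then $Z(G,\lambda)=(\bigotimes_{v\in V^*}\lambda_v)^T\phi$.
Up to a known power of $\sqrt2$, the vector $\phi$ is obtained from the graph state of $G$ as follows.
On each qubit outside $V^*$, apply a power of $\Sg$, then $\Had$, and then $\bra0$.
By (F2), we can compute a description of $\phi$ in polynomial time.
If $\phi=0$, the sum is zero.
Otherwise, (F3) gives a graph $G^*$ on $V^*$ and single-qubit Clifford unitaries $U_v$ with
\[
  \phi=\kappa\Bigl(\bigotimes_{v\in V^*}U_v\Bigr)\sum_y(-1)^{q^*(y)}\ket y .
\]
The scalar $\kappa=\bra0(\bigotimes_vU_v^\dagger)\phi$ is computed by (F2).
With $\lambda_v^*=U_v^T\lambda_v$, we obtain $Z(G,\lambda)=\kappa\,Z(G^*,\lambda^*)$.
If $|V^*|<3$, evaluate this sum directly.
Otherwise, apply Theorem~\ref{thm:main} to the three-part decomposition of $G^*$, whose width is at most $\lceil t/3\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
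The gates $\Had$, $\Sg$ and $\CZ$ contribute only edges, Clifford weights and scalars.
Each of the other $t$ gates affects the weight of at most one vertex.
Lemma~\ref{lem:eliminate} therefore applies to every amplitude of $C$, and to the amplitudes of the circuits $C_j$ used for sampling.
It also applies to the sums $\Xi$ used for marginals, since $\chi$ changes only edges and each $\zeta_i$ is a power of $\ii$.
For this purpose, the output variables may be numbered arbitrarily.
\end{proof}

\section{Separation from earlier width-based algorithms}\label{si:separation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
The upper bound follows from Theorem~\ref{thm:main} and the three-part decomposition.

For the lower bounds, let $d=\lceil2\sqrt n\rceil$, and fix a set $X$ of size $a$ with $d\leq a\leq n/2$.
Its cut matrix is a uniformly random binary $a\times(n-a)$ matrix.
If its rank is at most $a-d$, then its left kernel contains a subspace of dimension $d$.
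There are at most $4\cdot2^{d(a-d)}$ such subspaces of $\FF_2^a$, and each lies in the left kernel with probability $2^{-d(n-a)}$.
The event thus has probability at most $4\cdot2^{-d^2}\leq2^{2-4n}$.
By a union bound over $X$, with probability at least $1-2^{2-3n}$,
\begin{equation}\label{eq:fullrank}
  \rho_G(X)\geq|X|-2\sqrt n\qquad\text{whenever }|X|\leq n/2 .
\end{equation}
For $|X|<d$, this inequality is automatic.
Assume from now on that Eq.~\eqref{eq:fullrank} holds.

The FeynmanDD is the reduced ordered decision diagram of $f(x)=4q(x)+\sum_vx_v$ modulo $8$.
Let $X$ consist of the first $\lfloor n/2\rfloor$ variables of an ordering.
Assignments $x$ to $X$ with different values of $x^TA[X,V\setminus X]$ leave residual polynomials with different linear terms.
These are different functions, and each needs its own node.
The diagram therefore has at least $2^{\rho_G(X)}\geq2^{\lfloor n/2\rfloor-2\sqrt n}$ nodes.

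In a rank decomposition, start at the root and move to a child with more than $n/2$ vertices for as long as one exists.
The walk ends at an internal node $X$ with children $X_1,X_2$, where each of $X_1$, $X_2$ and $V\setminus X$ has at most $n/2$ vertices.
Any two of these three sets have at least $n/2$ vertices together.
Their cut-ranks are $r_1,r_2,r_3$, so Eq.~\eqref{eq:fullrank} gives $r_i+r_j\geq n/2-4\sqrt n$ for all $i\neq j$.
\end{proof}

\end{document}
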